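# Average Reward Non-Stationary RL with Unknown Span and Unknown Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning (RL) when the learner knows neither how much the environment changes nor how long the consequences of an action last. Wei and Luo (2021) obtained the optimal dynamic regret rates when the diameter or the amount of change is known, but incurred an additional term of order $T^{3/4}$ when neither is. We remove this term. Our algorithm, Parameter-Free Restarted Bidding (PF-RB), runs in polynomial time and is given only the numbers of states and actions and the horizon $T$. On every sequence of weakly communicating MDPs with $L$ stationary pieces and variation $\Delta_T$, its regret is $\tilde O(\min\{\sqrt{LT},\ \Delta_T^{1/3}T^{2/3}+\sqrt T\})$, with polynomial dependence on the numbers of states and actions and on the bias span. The diameter may be infinite. We also prove that not knowing the span has a price: the leading term must grow at least linearly in the span, whereas its square root suffices when it is known.

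## 1 Introduction

In a continuing task, an RL agent acts along a single trajectory that is never reset. Two quantities determine how it should interpret a run of low rewards. One is the time needed to recover from a bad state, measured by the diameter or by the span of the optimal bias function. The other is the rate at which the environment changes. A job scheduler that sees poor throughput may be working off a long backlog, in which case it should persist. It may instead be facing a new workload, in which case it should discard its estimates.

Existing algorithms with optimal rates resolve this ambiguity by being told one of the two quantities. Wei and Luo (2021) need either the largest diameter or the amount of change. Without either, they use the bandit-over-RL method of Cheung et al. (2020), whose guarantee contains a $T^{3/4}$ term even if nothing changes. This left open whether the optimal rates can be attained with no prior knowledge.

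Our proof shares a perturbation argument with the analysis of the Non-Stationary Natural Actor-Critic by Jali et al. (2025). They explore for change by restarting the learner, compare each segment with its first MDP, and carry that MDP's linear programming solution across the segment. They assume uniform ergodicity, and their parameter-free version takes a bound on the value function as input, so the question above does not arise there.

We use the carried solution as a two-sided certificate. It shows that a restarted critic can earn nearly the segment's optimal gain. It also shows that any bet on earning more is unfavourable, apart from a boundary term. The second fact gives a test that does not need to know the size of the reward fluctuations.

**Our Contributions.**

1. We give an algorithm with the optimal dependence on $T$, $L$ and $\Delta_T$ that knows none of $L$, $\Delta_T$, the diameter and the span (Theorem 6.1). To our knowledge it is the first, even for communicating MDPs.
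2. We cover weakly communicating MDPs, replacing the diameter by the span, which is never larger and is always finite.
3. We prove that adapting to the span is strictly harder than knowing it (Theorem 6.2).

## 2 Related Work

**Non-Stationary RL.** Jaksch et al. (2010) and Ortner et al. (2019) restart optimistic algorithms according to a known amount of change. Cheung et al. (2020) obtain regret of order $(1+\Delta_T)^{1/4}T^{3/4}$ without that knowledge. Jali et al. (2025) give a $\Delta_T^{1/6}T^{5/6}$ bound for a policy-based method. The closest work is Wei and Luo (2021). For communicating MDPs with $S$ states, $A$ actions and diameter at most $D$, and with the prior knowledge described above, their bound is

$$\tilde O\Big(\min\big\{DS\sqrt{ALT},\ DS^{2/3}A^{1/3}\Delta_T^{1/3}T^{2/3}+DS\sqrt{AT}\big\}\Big).\tag{1}$$

Perturbation bounds for the optimal gain, like the one we take from Jali et al., also appear in Ortner et al. and Cheung et al.

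**Non-Stationary Bandits.** The rates $\sqrt{LT}$ and $\Delta_T^{1/3}T^{2/3}$ cannot be improved even with one state (Auer et al., 2002; Besbes et al., 2014). Starting fresh exploration at random times and on many scales is due to Auer et al. (2019) and Chen et al. (2019). Zhang (2026) studies switching regret in adversarial bandits. Our lower bound adapts the hidden-window argument of Garivier and Moulines (2011).

**Stationary RL and Model Selection.** Bartlett and Tewari (2009) use a known span bound. Boone and Zhang (2024) and Zamir et al. (2026) attain the minimax leading term without one, and the latter prove a cost in the lower-order term. Our base learner combines the one-state updates of Efroni et al. (2019) with a total variance argument in the style of Azar et al. (2017). Giving all complexity levels equal regret budgets follows regret balancing (Cutkosky et al., 2021). Letting learners bid for control is an idea found in Baum (1999) and Oesterheld et al. (2023).

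## 3 Problem Setting

**Notation.** We assume $S,A,T\ge2$. The symbol $\lesssim$ hides an absolute constant, and $\tilde O$ also hides a fixed power of $\log(SAT)$. We write $x\vee y=\max\{x,y\}$, and $Pv$ for the mean of $v$ under a distribution $P$. For kernels, $\|P-P'\|_\infty$ is the largest $\ell_1$ distance between corresponding rows.

### 3.1 Preliminaries: Stationary RL

A weakly communicating MDP $(r,P)$ has an optimal gain $J$ and a bias $h$ satisfying

$$J+h(s)=\max_a\{r(s,a)+P(\cdot|s,a)h\}\quad\text{for all }s.\tag{2}$$

Moreover, $J$ is the least $J'$ for which some $h'$ satisfies $J'+h'(s)\ge r(s,a)+P(\cdot|s,a)h'$ for all $s,a$ (Puterman, 1994, Chapters 8–9). The *span* is $\max h-\min h$. With rewards in $[0,1]$ it is at most the diameter (Bartlett and Tewari, 2009).

### 3.2 Non-Stationary RL

A sequence of MDPs $\mathcal M_t=(r_t,P_t)$, $t=1,\dots,T$, is fixed in advance. At step $t$ the learner chooses $a_t$ in state $s_t$. It receives $R_t\in[0,1]$ with conditional mean $r_t(s_t,a_t)$ and moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. With $J_t$ the optimal gain of $\mathcal M_t$, define

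$$\text{Dyn-Reg}=\mathbb E\sum_{t=1}^T(J_t-R_t).$$

Change is measured by $L=1+\#\{t<T:\mathcal M_{t+1}\ne\mathcal M_t\}$ and by

$$\Delta_T=\sum_{t<T}\big(\|r_{t+1}-r_t\|_\infty+\|P_{t+1}-P_t\|_\infty\big).$$

**Challenges due to an Unknown Span.**

- *A guess that is too small* makes ordinary fluctuations look like changes. The resulting exploration can repeatedly put the agent in states that are slow to leave.
- *A guess that is too large* hides real changes inside the tolerance of the tests. The guess then multiplies $\sqrt{LT}$ in the regret.

## 4 Algorithm: RB

Restarted Bidding (RB) starts fresh learners at random times. Each promises a reward rate and is discarded when it falls too far short of its promise.

Let $C_0,\dots,C_4$ be sufficiently large absolute integer constants, chosen in that order. Put

$$\iota=\lceil C_0\log(SAT)\rceil,\qquad \kappa=C_2S^2A\iota^2 .$$

Let $\mathcal E=\{2^{-j}\}$ and $\mathcal B=\{2^j\}$, where $0\le j\le\lceil\log_2T\rceil$. A *type* is a pair $\theta=(\epsilon,\beta)\in\mathcal E\times\mathcal B$ of an accuracy and a span guess. There are at most $\iota^2$ types. The *stake* of type $\theta$ is $w_\theta=\kappa\beta/\epsilon$.

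**Bidders.** A bidder has a type and a *bid* $g\in[0,1]$, and uses only the observations from its own steps. For a pair $(s,a)$ that it has tried $m\ge1$ times, with empirical means $\hat r,\hat P$, let

$$\tilde r=\hat r+C_1\sqrt{\iota/m},\qquad \mathcal C=\Big\{\text{distributions }P:\ \max_{s'}\Big|\sqrt{P(s')}-\sqrt{\hat P(s')}\Big|\le C_1\sqrt{\iota/m}\Big\}.$$

For an untried pair, $\tilde r=1$ and $\mathcal C$ is the whole simplex. The bidder starts with critic $V\equiv\beta$ and *debt* $d=0$. In state $s$ it plays a maximizer of

$$Q(a)=\tilde r(s,a)+\max_{P\in\mathcal C(s,a)}PV-g-\epsilon/2 .$$

After receiving $R$, it updates

$$V(s)\leftarrow0\vee\min\{V(s),\max_aQ(a)\},\qquad d\leftarrow0\vee(d+g-R).$$

Thus $d$ is the largest shortfall $\sum(g-R)$ over suffixes of its own steps. The maximization over $\mathcal C$ is done by sorting $V$.

> **Algorithm 1: RB$(b,\rho)$**, with span guess $b\in\mathcal B$ and exploration rate $\rho\in\mathcal E$
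>
> Start a stack with one permanent member that bids $0$ and plays a fixed action. At each step $t$:
>
> 1. Let the *price* $p_t$ be the bid on top of the stack.
> 2. Draw at most one type, choosing $\theta=(\epsilon,\beta)$ with probability $q_\theta=\dfrac{\rho\epsilon}{\iota^2\kappa(b\vee\beta)}$. If one is drawn, push a fresh bidder of that type with bid $\min\{1,p_t+\epsilon\}$.
> 3. Let the top member act. Remove it if its debt exceeds its stake.

## 5 Regret Analysis: RB

### 5.1 Assumptions

**Assumption 5.1.** Every $\mathcal M_t$ is weakly communicating. We write $B$ for the least power of two that is at least $1$ and at least the span of every $\mathcal M_t$.

**Definition 5.2.** An *$(N,\delta)$-partition* divides $\{1,\dots,T\}$ into $N$ intervals, called *segments*, such that each $t$ in a segment with first step $t_0$ satisfies

$$\|r_t-r_{t_0}\|_\infty+B\|P_t-P_{t_0}\|_\infty\le\delta .$$

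An $(L,0)$-partition always exists. For each $\delta>0$, cutting greedily gives one with $N\le1+B\Delta_T/\delta$. Partitions are used only in the analysis.

### 5.2 Bounds on Regret

Define

$$\epsilon_0=C_3\Big(\delta+\rho+\frac{B\rho}{\kappa b}\Big).\tag{3}$$

**Theorem 5.3.** *Under Assumption 5.1, for every $(N,\delta)$-partition, RB$(b,\rho)$ satisfies*

$$\text{Dyn-Reg}\le\underbrace{\tilde O(\epsilon_0T)}_{\text{drift and exploration}}+\underbrace{\tilde O\Big(\frac{\kappa(b\vee B)N}{\rho}\Big)}_{\text{delay in finding changes}} .$$

**Effect of Non-Stationarity.** With $b=1$ and $\rho\approx\sqrt{\kappa L/T}$, the bound is $\tilde O(BS\sqrt{ALT})$. This choice needs $L$ but not $B$. It remains to find the exploration rate from data.

## 6 Parameter-Free Algorithm: PF-RB

PF-RB runs RB in phases. A phase with parameters $(b,\rho)$ uses two tests for whether the price has been too low.

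**Trials.** These only observe rewards. For each type $\theta=(\epsilon,\beta)$ with $\epsilon\ge48C_3\rho$, put

$$G=w_\theta+b,\qquad n=\lceil2^{13}G/\epsilon\rceil .$$

Suppose a bidder of this type enters at step $t$ and no trial of this type is open. A trial then stays open during $[t,t+2n)$.

- It *qualifies* if the average reward over its first $n$ steps is at least $p_t+3\epsilon/4$.
- A qualified trial follows the partial sums of $R-p_t-\epsilon/4$ over its last $n$ steps. It *wins* if they reach $2^{12}G$ before falling to $-3G$. Otherwise it *loses*.

When the trial closes, the score $Z_\theta$ changes by $+1$ for a win, by $-1/64$ for a loss, and by $0$ if it did not qualify.

**Audits.** These evaluate other parameters on random blocks, as in bandit-over-RL. Put

$$\ell=\kappa b^2,\qquad q_0=\frac{\rho}{\iota^2\ell}.$$

The draw in step 2 of Algorithm 1 gets an additional outcome, of probability $q_0$, for each $(b',\rho')\in\mathcal B\times\mathcal E$. On this outcome the main stack and its draws are suspended during $[t,t+\ell)$. A fresh copy of RB$(b',\rho')$, without tests, acts for these steps and is then discarded. If its average reward is $\bar R$, the score $Y_{b',\rho'}$ changes by $(\bar R-p_t)/q_0$.

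> **Algorithm 2: PF-RB**
>
> Put $\Lambda=\iota^{C_4}$. For $\rho\in\mathcal E$ in increasing order, and for each $b\in\mathcal B$ with
> $$k:=\frac{\rho^2T}{\kappa b}\ge1\qquad\text{and}\qquad\kappa b^4\le\rho T:$$
>
> 1. Start a phase, that is, a fresh RB$(b,\rho)$ with trials and audits and with all scores zero.
> 2. End the phase as soon as some $Z_\theta>\Lambda k$ or some $Y_{b',\rho'}>\Lambda(\rho T+T/b)$.
>
> If no phase remains, act arbitrarily.

**Theorem 6.1.** *Let Assumption 5.1 hold and put $\chi=1+B/(S^2A)$. For every $(N,\delta)$-partition, PF-RB satisfies*

$$\text{Dyn-Reg}\le\tilde O\Big(BS\sqrt{ANT}+\chi\big[S\sqrt{ABNT}+\delta T+S^2AB^4\big]\Big).\tag{4}$$

*In particular,*

$$\text{Dyn-Reg}\le\chi\cdot\tilde O\Big(\min\big\{BS\sqrt{ALT},\ BS^{2/3}A^{1/3}\Delta_T^{1/3}T^{2/3}+BS\sqrt{AT}\big\}+S^2AB^4\Big).\tag{5}$$

*If $B$ is known and only phases with $b=B$ are run, the bound improves to $\tilde O(S\sqrt{ABNT}+\delta T+S^2AB^4)$.*

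**Theorem 6.2.** *There is a weakly communicating MDP $\mathcal M^0$ with $S=A=2$ and span $1/2$ that has the following property. Suppose an algorithm has regret at most $R_0>0$ on the constant sequence $\mathcal M^0$. Then, for every $B\ge1$, it has regret at least*

$$\frac14\Big\lfloor\min\Big\{T,\frac{BT}{8R_0}\Big\}\Big\rfloor$$

*on some weakly communicating sequence with $L\le3$ and spans at most $B$.*

**Gap between Bounds.** The dependence of (5) on $T$, $L$ and $\Delta_T$ is optimal up to logarithms. For $B\le S^2A$, its leading term is (1) with $D$ replaced by $B$.

Any algorithm with $R_0=\tilde O(\sqrt T)$ suffers $\tilde\Omega(\min\{T,B\sqrt T\})$ by Theorem 6.2. So the $\sqrt B$ dependence available with a known span is unattainable without it. For $B>S^2A$ our upper bound can be superlinear in $B$: by (4), the coefficient of $\sqrt{LT}$ is $BS\sqrt A+B^{3/2}/(S\sqrt A)$. We do not claim that this second summand, the additive term, or the dependence on $S$ is optimal.

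## 7 Proof Sketch of Theorem 6.1

**Regret Decomposition.** Each bidder delivers its bid up to its stake, and stakes are spent at rate $\rho$. What remains is the total gap between the optimal gain and the price.

**Price (Proposition C.1).** Suppose the gap is between $2\epsilon$ and $4\epsilon$. A new bidder of type $(\epsilon,B)$ then survives until the segment ends, so two such entries close the gap at this scale.

**Trials (Proposition B.1).** For type $(\epsilon,B)$, the first half of a trial filters out chance fluctuations. Persistent gaps therefore raise $Z_\theta$ and end the phase. An excessive guess $b$ costs only $\tilde O(bN)$.

**Audits (Proposition B.2).** The term $bN$ matters only when changes are frequent. Audits give a second bound in which it is replaced by $\sqrt B\,T/b$. The smaller of the two is at most $B^{1/4}\sqrt{NT}$, whatever $b$ is.

**Last Phase (Proposition B.3).** Types with small $\beta$ may often qualify by chance. If $b=B$, optional stopping makes the second half of such a trial an unfavourable bet, regardless of its variance. Hence a phase with $b=B$ and large enough $\rho$ does not end.

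## 8 Conclusion

The optimal dynamic regret rates for average-reward RL need no prior knowledge of the span or of the amount of change. Not knowing the span does force a worse dependence on it. Removing the factor $\chi$ and finding the exact dependence on $S$ remain open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- E. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
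- V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. *ICML*, 2020.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit. Dynamic balancing for model selection in bandits and RL. *ICML*, 2021.
- Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
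- N. Jali, E. Pathak, P. Sharma, G. Qu, G. Joshi. Natural policy gradient for average reward non-stationary RL. arXiv:2504.16415, 2025.
- C. Oesterheld, A. Demski, V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.
- R. Ortner, P. Gajane, P. Auer. Variational regret bounds for reinforcement learning. *UAI*, 2019.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A: Notation

Fix an $(N,\delta)$-partition. We may assume $B\le T$, since otherwise the upper bounds are trivial. For $t$ in a segment starting at $t_0$, put $\bar J_t=J_{t_0}$. To define audits that extend past $T$, continue the last segment by repeating $\mathcal M_T$.

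**Gaps and Costs.** A step is *free* if no audit is in progress when it begins. Its *gap* is $u_t=\bar J_t-p_t$. Let $m(x)$ count the free steps of the current phase with $u_t\ge x$.

Assign cost $2w_\theta$ to the entry of a bidder of type $\theta$, and cost $2\ell$ to the start of an audit. From the definitions of $q_\theta$ and $q_0$, at each free step

$$\mathbb E[\text{cost}\mid\text{past}]\le4\rho,\qquad \Pr(\text{entry or audit}\mid\text{past})\le\frac{2\rho}{\kappa b}.\tag{6}$$

A bidder's shortfall on any interval is at most $w_\theta+1\le2w_\theta$. The acting bid is at least $p_t$, and $|u_t|\le1$. Hence, over any initial part of a phase,

$$\sum_t(\bar J_t-R_t)\le\sum_{t\text{ free}}u_t+\text{total cost}.\tag{7}$$

**Concentration.** "With high probability" (w.h.p.) means with conditional probability at least $1-(SAT)^{-c}$, given the past when the phase, bidder or trial starts. The exponent $c$ can be made as large as needed through $C_0$. All union bounds are over polynomially many events.

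We use Freedman's inequality (Freedman, 1975) with a union bound over intervals and dyadic variance levels. For at most $2T$ martingale differences bounded by $M$, w.h.p. on every interval,

$$\Big|\sum X_i\Big|\lesssim\sqrt{\iota\sum\operatorname{Var}(X_i\mid\text{past})}+M\iota.\tag{8}$$

In particular, adapted variables $X_i\in[0,1]$ with conditional means $\mu_i$ satisfy

$$\tfrac12\sum\mu_i-O(\iota)\le\sum X_i\le2\sum\mu_i+O(\iota).\tag{9}$$

We analyze each phase as if it continued until $T$ regardless of its scores. The estimates hold for all initial parts at once, and therefore at its actual end.

## Appendix B: Regret Analysis: PF-RB

**Proof of Theorem 6.1.** Take the smaller of the bounds in Propositions B.1 and B.2, and use $\min\{bN,\sqrt B\,T/b\}\le B^{1/4}\sqrt{NT}$. W.h.p., every phase satisfies

$$\sum_{t\text{ free}}u_t\le\tilde O\Big(\epsilon_0T+\sqrt{\kappa BNT}+B\sqrt{\kappa NT/b}\Big).\tag{10}$$

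Let $\rho^\star$ be the least power of two that is at least

$$\max\big\{\delta,\ \sqrt{\kappa BN/T},\ \kappa B^4/T\big\}.$$

If $\rho^\star>1$, then (4) and the known-span bound are trivial. Otherwise $(B,\rho^\star)$ is one of the listed phases, and it has $k\ge N$. By Proposition B.3, w.h.p. the algorithm never passes it.

There are at most $\iota^2$ phases with $\rho\le\rho^\star$. Each has expected cost at most $4\rho^\star T$ and has $\epsilon_0\lesssim\chi\rho^\star$. Lemma C.3 gives $J_t\le\bar J_t+\delta$. Summing (7) and (10) over these phases yields

$$\text{Dyn-Reg}\le\tilde O\big(\chi\rho^\star T+B\sqrt{\kappa NT}\big),$$

where the failure events contribute at most $1$. This is (4). If every phase has $b=B$, then $\epsilon_0\lesssim\rho^\star$ and (10) is $\tilde O(\rho^\star T)$, which gives the known-span bound.

For (5), first take $(N,\delta)=(L,0)$. Then, if $\Delta_T>0$, take $\delta=B(\kappa\Delta_T/T)^{1/3}$ and $N\le1+B\Delta_T/\delta$. ∎

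### B.1 Trials

**Proposition B.1.** *W.h.p., a phase $(b,\rho)$ satisfies*

$$\sum_{t\text{ free}}u_t\le\tilde O\Big(\epsilon_0T+\sqrt{\kappa BNT}+B\sqrt{\kappa NT/b}+bN\Big).$$

*Proof.* Fix $\epsilon\in\mathcal E$ with $\epsilon\ge48\epsilon_0$. Let $\theta=(\epsilon,B)$ and $q=q_\theta$. Call $t$ *clean* if $[t,t+2n)$ lies in one segment of $\{1,\dots,T\}$. At most $I_1=\min\{2nN,T\}$ steps are not clean. By (9), a trial of type $\theta$ is open during at most $I_2=2n(2qT+O(\iota))$ steps.

*A trial opened at a clean step with $u_t\ge2\epsilon$ wins with probability at least $3/4$.* Its bidder has bid $g=p_t+\epsilon\le\bar J_t-\epsilon$. By Lemma C.2, w.h.p. it survives the trial. By (6), later entries and audits during the trial have expected cost at most $8n\rho\le G/8$, since $C_3$ is large. Their cost is therefore at most $G$ with probability at least $7/8$.

On these two events, every step of the trial belongs to this bidder, to a later bidder with bid at least $g$, or to an audit. So $\sum(g-R)\le2G$ on every subinterval of the trial. Since $\epsilon n/4\ge2G$, the trial qualifies. Its $j$-th partial sum in the second half is at least $3\epsilon j/4-2G$. This always exceeds $-3G$, and it is at least $2^{12}G$ at $j=n$. The trial wins.

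*W.h.p., no trial opened at a clean step with $u_t<\epsilon/2$ qualifies.* By Lemma C.3, the reward in its first half is at most

$$n(p_t+\epsilon/2+\delta)+O(\sqrt{Bn\iota}+B\iota)<n(p_t+3\epsilon/4).$$

Here we used $\delta\le\epsilon/8$ and $n\ge\kappa B/\epsilon^2$.

*Counting.* Apply (9) first to the openings of trials and then to their outcomes. Trials of one type do not overlap, and at most one is unfinished. Thus

$$\#\text{wins}\ge\tfrac3{16}q\big(m(2\epsilon)-I_1-I_2\big)-O(\iota),\qquad \#\text{losses}\le2q\big(m(\epsilon/2)+I_1\big)+O(\iota).$$

At the end of the phase $Z_\theta\le\Lambda k+1$. Since $k\ge1$, this implies

$$m(2\epsilon)\le\tfrac16m(\epsilon/2)+\tilde O(I_1+I_2+k/q).\tag{11}$$

We have $\epsilon n\lesssim G=\kappa B/\epsilon+b$, $qG\le2\rho$ and $\epsilon\ge\rho$. Therefore

$$\epsilon I_1\lesssim\sqrt{\kappa BNT}+bN,\qquad \epsilon I_2\le\tilde O(\rho T+\kappa B/\rho+b),\qquad \epsilon k/q\le\tilde O(\kappa(b\vee B)k/\rho).$$

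Let $U=\max_{x\in\mathcal E}x\,m(x)$. Multiplying (11) by $2\epsilon$ bounds $2\epsilon\,m(2\epsilon)$ by $\frac23U$ plus these error terms. For $x<96\epsilon_0$, we have $x\,m(x)\le96\epsilon_0T$. Hence

$$U\le\tilde O\big(\epsilon_0T+\sqrt{\kappa BNT}+bN+\kappa(b\vee B)k/\rho\big).$$

The sum of the gaps is at most $1+2|\mathcal E|U$, so it obeys the same bound. By Proposition C.1, we may replace $k$ in that bound by $\min\{k,N\}$. Finally,

$$\frac{\kappa(b\vee B)\min\{k,N\}}{\rho}\le\frac{\kappa bk}{\rho}+\frac{\kappa B\sqrt{kN}}{\rho}=\rho T+B\sqrt{\kappa NT/b}.\qquad∎$$

### B.2 Audits

**Proposition B.2.** *W.h.p., a phase $(b,\rho)$ satisfies*

$$\sum_{t\text{ free}}u_t\le\tilde O\Big((\delta+\rho)T+\sqrt{\kappa BNT}+\sqrt B\,T/b\Big).$$

*Proof.* Fix $(b',\rho')$. At a free step $t$, let $\mu_t$ be the conditional mean of the average reward of such an audit started at $t$. Let $J^\ell_t$ be the average of $\bar J$ over $[t,t+\ell)$. Let $N_t$ count the segments that meet this window, so that $\sum_{t\le T}N_t\le T+N\ell$.

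Index $Y_{b',\rho'}$ by free steps. Its increments have conditional mean $\mu_t-p_t$, and both their size and their conditional variance are at most $1/q_0$. The condition $\kappa b^4\le\rho T$ gives $1/q_0\le\iota^2T/b^2$ and $\ell\le\rho T$. By (8), the score is within $\tilde O(T/b)$ of $\sum_{t\text{ free}}(\mu_t-p_t)$, allowing for one unfinished audit.

On any interval, $|\sum_t(J^\ell_t-\bar J_t)|\le\ell$. By (9), audits occupy $\tilde O(\rho T)$ steps. So w.h.p., throughout the phase,

$$\Big|Y_{b',\rho'}-\sum_{t\text{ free}}u_t-\sum_{t\text{ free}}(\mu_t-J_t^\ell)\Big|\le\tilde O(\rho T+T/b).\tag{12}$$

This estimate does not involve $\Lambda$.

Now take $b'=B$. Proposition C.1, applied to the audit's own run, gives

$$J_t^\ell-\mu_t\le\tilde O\Big(\delta+\rho'+\frac{\kappa BN_t}{\rho'\ell}\Big).$$

Choose $\rho'\in\mathcal E$ within a factor two of $\sqrt{\kappa B(N+T/\ell)/T}$. If that number exceeds $1$, the proposition is trivial. Otherwise, summing gives

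$$\sum_{t\text{ free}}(J_t^\ell-\mu_t)\le\tilde O\big(\delta T+\sqrt{\kappa BNT}+\sqrt B\,T/b\big).$$

At the end of the phase, $Y_{B,\rho'}\le\Lambda(\rho T+T/b)+1/q_0$. Substituting both bounds in (12) proves the claim. ∎

### B.3 Last Phase

**Proposition B.3.** *A phase with $b=B$, $\rho\ge\delta$ and $k\ge N$ w.h.p. does not end before $T$.*

*Proof.* Here $\epsilon_0\le3C_3\rho$ and $\kappa BN/\rho\le\rho T$.

*Trial scores.* Fix any tested type $\theta=(\epsilon,\beta)$, so that $\epsilon/8\ge2\epsilon_0$. Call a trial *exceptional* if its opening step is not clean or has $u_t\ge\epsilon/8$. The windows are disjoint, so at most $N$ trials are not clean. By (9) and Proposition C.1, the other exceptional trials number at most

$$2q_\theta\,m(\epsilon/8)+O(\iota)=\tilde O(N).$$

Consider a qualified trial that is not exceptional. Then $\bar J_t+\delta\le p_t+\epsilon/4$. Let $X$ be its partial sum, stopped at either barrier or after $n$ steps. By Lemma C.3 and optional stopping, its conditional mean given the first half is at most $B\le G$. We always have $X\ge-3G-2\ge-5G$, and a win gives $X\ge2^{12}G$. So the conditional probability of a win is at most $6/2^{12}$. The trial's contribution $\xi$ to the score therefore satisfies

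$$\mathbb E[e^{\xi}\mid\text{past}]\le\frac{6e}{2^{12}}+e^{-1/64}<1 .$$

Unqualified trials have $\xi=0$. By the maximal inequality for nonnegative supermartingales, w.h.p. the trials that are not exceptional never contribute more than $\iota$ in total. Hence $Z_\theta\le\tilde O(N)\le\tilde O(k)$ throughout.

*Audit scores.* For any $(b',\rho')$, Lemma C.3 gives $\mu_t-J^\ell_t\le\delta+BN_t/\ell$. The sum of these bounds is at most

$$\delta T+BN+BT/\ell\le2\rho T+T/b .$$

Proposition C.1 gives $\sum_{t\text{ free}}u_t\le\tilde O(\rho T)$. By (12), $Y_{b',\rho'}\le\tilde O(\rho T+T/b)$ throughout.

The logarithmic factors in this proof do not depend on $\Lambda$. For large enough $C_4$, neither threshold is crossed. ∎

## Appendix C: Regret Analysis: RB

Theorem 5.3 follows from the next proposition and the inequality $J_t\le\bar J_t+\delta$.

### C.1 Price

**Proposition C.1.** *Run RB$(b,\rho)$, with or without audits, from any step and state. Suppose it runs for $T'\le T$ steps that meet $N'$ segments. W.h.p.,*

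$$m(x)\le\tilde O\Big(\frac{\kappa(b\vee B)N'}{\rho x}\Big)\quad\text{for all }x\in\mathcal E\text{ with }x\ge2\epsilon_0,$$

*and*

$$\sum_{t\text{ free}}(u_t\vee0)\le\tilde O\Big(\epsilon_0T'+\frac{\kappa(b\vee B)N'}{\rho}\Big).$$

*The last expression also bounds $\mathbb E\sum_t(\bar J_t-R_t)$.*

*Proof.* Fix $\epsilon\in\mathcal E$ with $\epsilon\ge\epsilon_0$. Consider entries of type $(\epsilon,B)$ at free steps with $2\epsilon\le u_t<4\epsilon$. By Lemma C.2, w.h.p. each such bidder remains in the stack until its segment ends. During that time the price is at least its bid.

After the first such entry in a segment, all gaps in that segment are below $3\epsilon$. After the second, they are below $2\epsilon$. So there are at most $2N'$ such entries. By (9), the number of free steps with gap in $[2\epsilon,4\epsilon)$ is $O((N'+\iota)/q_{(\epsilon,B)})$.

Summing over $\epsilon\ge x/2$ proves the first claim. For the second, weight each count by $4\epsilon$ and note that all remaining gaps are below $4\epsilon_0$. The last claim follows from (6) and (7). ∎

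### C.2 Technical Lemmas

**Lemma C.2 (Critic).** *Suppose a bidder of type $(\epsilon,B)$ with $\epsilon\ge\epsilon_0$ enters at step $t$ with bid $g\le\bar J_t-\epsilon$. W.h.p., its debt does not exceed its stake during the segment containing $t$.*

*Proof.* Let $h$ be the bias of the segment's first MDP, shifted into $[0,B]$. Index the bidder's own steps in the segment by $i$. At step $i$, write:

- $s_i,a_i,R_i,s_i'$ for the observation;
- $r_i,P_i$ for the true mean reward and transition row;
- $m_i$ for the bidder's count of $(s_i,a_i)$, or $1$ if the count is zero;
- $V_i$ for the critic before the update, and $v_i=V_{i+1}(s_i)$;
- $\sigma_i^2=P_i(V_i-v_i)^2$.

*Optimism.* For each pair $(s,a)$, let $\bar r,\bar P$ be the averages of the true means at the times the bidder sampled it. For an untried pair, use the first MDP of the segment. By (8), w.h.p.

$$|\hat r-\bar r|\lesssim\sqrt{\iota/m},\qquad|\hat P(s')-\bar P(s')|\lesssim\sqrt{\bar P(s')\iota/m}+\iota/m .$$

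Thus $\tilde r\ge\bar r$ and $\bar P\in\mathcal C$. If $V_i\ge h$, then (2) and Definition 5.2 give

$$\max_aQ(a)\ge\bar J_t+h(s_i)-\delta-g-\epsilon/2\ge h(s_i).$$

By induction, $V_i\ge h$ for all $i$. The truncation at zero is therefore inactive, and $v_i\le Q(a_i)$.

*One step.* Every $P\in\mathcal C(s_i,a_i)$ satisfies $|P(s')-\bar P(s')|\lesssim\sqrt{\bar P(s')\iota/m_i}+\iota/m_i$. Also,

$$|\bar r-r_i|+B\|\bar P-P_i\|_1\le2\delta,\qquad \bar P(V_i-v_i)^2\le\sigma_i^2+2B\delta .$$

Apply Cauchy–Schwarz to $(P-\bar P)(V_i-v_i)$, and use $\sqrt{S\iota B\delta/m_i}\le\delta+BS\iota/m_i$. This gives

$$v_i\le r_i+P_iV_i-g-\frac\epsilon2+e_i,\qquad0\le e_i\lesssim\delta+\sqrt{\frac{S\iota(1+\sigma_i^2)}{m_i}}+\frac{BS\iota}{m_i}.\tag{13}$$

*Summation.* Take any $j$ consecutive own steps, separated by $I$ interruptions in total. Put

$$\kappa_0=S^2A\iota^2,\qquad\Sigma=\sum\sigma_i^2,\qquad F=\delta j+\sqrt{\kappa_0(j+\Sigma)}+B(\kappa_0+I).$$

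Since $\sum1/m_i\lesssim SA\iota$, Cauchy–Schwarz gives $\sum e_i\lesssim F$.

If no interruption follows step $i$, then $v_{i+1}=V_{i+2}(s_i')$. Each coordinate of $V_i$ is nonincreasing and lies in $[0,B]$. So for $\nu=1,2$,

$$\sum\big(V_i(s_i')^\nu-v_i^\nu\big)\le(2S+I+1)B^\nu .$$

The conditional variances of $V_i(s_i')$ and $V_i(s_i')^2$ are at most $\sigma_i^2$ and $4B^2\sigma_i^2$. By (8),

$$\sum(r_i-R_i+P_iV_i-v_i)\lesssim F,\qquad\sum(P_iV_i^2-v_i^2)\lesssim BF.\tag{14}$$

Next, (13) implies

$$\sigma_i^2=P_iV_i^2-v_i^2+2v_i(v_i-P_iV_i)\le P_iV_i^2-v_i^2+2B(1+e_i).$$

Hence $\Sigma\lesssim Bj+BF$. Substituting this in the definition of $F$ and absorbing $\sqrt{\kappa_0BF}$ gives

$$F\lesssim\delta j+\sqrt{\kappa_0Bj}+B(\kappa_0+I).$$

By (6) and (9), $I\lesssim\rho j/(\kappa b)+\iota$. Combining this with (13) and (14),

$$\sum(g-R_i)\le-\frac{\epsilon j}2+O\Big(\Big(\delta+\frac{B\rho}{\kappa b}\Big)j+\sqrt{\kappa_0Bj}+B\kappa_0\Big).$$

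The implied constant does not depend on $C_2$ or $C_3$. For large $C_3$, the terms linear in $j$ total at most $-\epsilon j/4$. The maximum over $j$ is then $O(\kappa_0B/\epsilon)$, which is at most $\kappa B/\epsilon$ for large $C_2$. This holds on every interval of own steps, so it bounds the debt. ∎

**Lemma C.3 (Carried solution).** *Consider a segment whose first MDP has gain $\bar J$ and bias $h\in[0,B]^S$. On this segment $J_t\le\bar J+\delta$. Under any way of choosing actions, the variables*

$$R_t-\bar J-\delta+h(s_{t+1})-h(s_t)$$

*are supermartingale differences. W.h.p., on every interval of $n$ steps in the segment,*

$$\sum(R_t-\bar J-\delta)\lesssim\sqrt{Bn\iota}+B\iota .$$

*Proof.* By (2) and Definition 5.2, the pair $(\bar J+\delta,h)$ is feasible for the linear program of every $\mathcal M_t$ in the segment. This is the argument used by Jali et al. (2025), and it proves the first two claims.

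Write $r_t,P_t$ for the entries at $(s_t,a_t)$, and put

$$z_t=\bar J+\delta+h(s_t)-r_t-P_th\ge0,\qquad z=\sum z_t,\qquad\Sigma=\sum P_t(h-h(s_t))^2 .$$

Since $h(s_t)-P_th\le1+z_t$,

$$P_t(h-h(s_t))^2\le P_th^2-h(s_t)^2+2B(1+z_t).$$

Summing and using (8) gives $\Sigma\lesssim B\sqrt{\iota\Sigma}+B^2\iota+B(n+z)$, and hence $\Sigma\lesssim B^2\iota+B(n+z)$. Using (8) again,

$$\sum(R_t-\bar J-\delta)\le B-z+O\big(\sqrt{\iota(n+\Sigma)}+B\iota\big).$$

The resulting term $O(\sqrt{\iota Bz})$ is at most $z+O(B\iota)$, which proves the last claim. ∎

## Appendix D: Lower Bound

**Proof of Theorem 6.2.** The states are $x$ and $y$, the actions are *stay* and *try*, and the initial state is $x$.

In $\mathcal M^0$, every action leads to $x$. Playing *stay* in $x$ pays $1/2$, and everything else pays $0$. Equation (2) holds with $J=1/2$, $h(x)=1/2$ and $h(y)=0$.

The MDP $\mathcal M^1$ differs in two ways. Playing *try* in $x$ leads to $y$ with probability $1/B$. Playing *stay* in $y$ pays $1$ and remains in $y$. Equation (2) holds with $J=1$, $h(x)=0$ and $h(y)=B$. Both MDPs are weakly communicating, and in neither does any reward exceed the optimal gain.

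Let $n=\lfloor\min\{T,BT/(8R_0)\}\rfloor$, and assume $n\ge1$. On the constant sequence $\mathcal M^0$, the algorithm plays *try* at most $2R_0$ times in expectation. There are $\lfloor T/n\rfloor\ge T/(2n)$ disjoint windows of length $n$. In one of them, the expected number of such plays is at most $4R_0n/T\le B/2$.

Use $\mathcal M^1$ on that window and $\mathcal M^0$ elsewhere. This run can be coupled with the constant run until the first visit to $y$. The probability of reaching $y$ from the window is therefore at most $(B/2)/B=1/2$. If $y$ is not reached, each step of the window has regret at least $1/2$. No step has negative regret, so the expected regret is at least $n/4$. ∎
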